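# Information Collection on Portfolios with Infinitely Many Tasks: Fixed-Truth Consistency under Stable Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Pearce and Branke (2017) showed that their myopic policy REVI eventually finds the best tool for each of finitely many tasks. For infinitely many tasks this is known for almost every draw from the Gaussian Process prior, which says nothing about any given performance function. We prove it for given functions. Beyond mild regularity, we need the model to be *stable*: at each task, the absolute sum of the regression weights is bounded over all designs. REVI is then consistent for every truth that the model can approximate uniformly, under sub-Gaussian noise and with hyperparameters refitted within a bounded family. Stable kernels include all kernels on finite sets and the exponential kernel on an interval. They also include an arbitrarily small, discontinuous modification of any continuous kernel on a cube. For fixed universal kernels, stability is also necessary if other samples may be interleaved with REVI's. Finally, we construct a model in which unmodified REVI is consistent for almost every prior draw, yet fails forever with high probability on a truth in the reproducing kernel Hilbert space shifted by the prior mean.

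*Keywords:* Information Collection, Gaussian Processes, Consistency, Lebesgue Constant, Algorithm Selection

## 1. Introduction

An experimenter has several tools and a population of tasks, and wants to learn from noisy trials which tool is best for which task. The Regional Expected Value of Improvement (REVI) policy of Pearce and Branke (2017) models each tool by a Gaussian Process and always runs the trial with the largest expected one-step gain. Their Theorem 4.1 states that, on a finite task set, the learned mapping converges to the true best mapping. They leave continuous task distributions and unequal sampling costs to future work.

Ding et al. (2022) proved consistency for continuous task distributions when the truth is drawn from the prior. However, the performance of an algorithm or a drug is one fixed function, and the exceptional set in such a theorem may contain it. For example, an infinite-dimensional reproducing kernel Hilbert space (RKHS) has prior probability zero.

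We study fixed truths and obtain three results.

1. *Consistency.* For regular, stable models, REVI finds a best tool for every task and every admissible truth, in the sense of Sections 3 and 4 (Theorem 4.2). The result also covers the cheaper policies NEVI and EVI, costs bounded above and away from zero, a misspecified noise level and refitted hyperparameters. In every dimension we give stable kernels for which it holds for all bounded truths at all their continuity points, provided the prior means are continuous (Proposition 5.1).

2. *Necessity.* For fixed universal kernels, stability is exactly the condition under which this conclusion holds for all policies that take infinitely many myopic steps (Theorem 4.4).

3. *Failure without stability.* Unmodified REVI can fail on a truth in the shifted RKHS with correctly specified noise (Theorem 5.2). Hence Bayesian consistency does not in general transfer to fixed truths.

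The main difficulty is that REVI chooses its design by looking at past noise, which biases the posterior mean. We control this bias by an error bound that holds for every adaptive design and involves neither the sample size nor the information gain (Theorem 4.1).

The unmodified squared exponential kernel on a cube is not stable. Our consistency theorem does not cover it, and we do not settle whether unmodified REVI is consistent for every continuous truth with that kernel.

Section 2 reviews earlier work, Section 3 defines the problem and Section 4 states the general results. Section 5 gives examples and Section 6 concludes. Proofs are in the appendix.

## 2. Related Work

REVI is a Knowledge Gradient policy (Frazier et al., 2009), and Pearce and Branke (2018) extend it to continuous task distributions. The closest consistency result is that of Ding et al. (2022). Bect et al. (2019) treat a broad class of related policies by a supermartingale argument. Both assume that the truth is drawn from a fixed prior, and both cover smooth kernels that are not stable. For a fixed truth, Ryzhov (2016) and Li and Gao (2022) analyze the Knowledge Gradient with finitely many independent alternatives.

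For noise-free optimization of a fixed function, Bull (2011) proves convergence rates for expected improvement, and Yarotsky (2013) gives inconsistent examples. Vazquez and Bect (2009) show, under a spectral assumption, that noise-free kriging on a given sequence of points is consistent for all continuous functions exactly when the Lebesgue constant is bounded. Our treatment of the approximation error and our use of the Banach–Steinhaus theorem follow theirs. What we add is noise that the design adapts to.

Such adaptation can make even linear regression inconsistent (Lai and Wei, 1982). Standard kernel confidence bounds pay for it with a factor that grows with the information gain (Chowdhury and Gopalan, 2017). We instead use chaining, as in online regression (Rakhlin and Sridharan, 2014), where finite entropy integrals are known to give horizon-free bounds (Doron-Arad et al., 2026). Our entropy estimate combines Maurey's sampling argument, as used for convex hulls by Carl et al. (1999), with the perceptron covering argument of Zhang (2002).

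Some ingredients of our stable examples are also known. The bound on finite sets is a version of Stewart's (1989) bound for scaled projections. Song et al. (2013) bound the interpolation weights of the exponential kernel, and Martínez et al. (1994) describe the inverses of ultrametric matrices.

## 3. Problem Definition

The tasks form a bounded Borel set $X\subset\mathbb R^D$, weighted by a probability measure $w$. There are $A\ge2$ tools, whose true performances $\zeta_a:X\to\mathbb R$ are fixed, bounded and Borel. Given the history $\mathcal F^n$, a policy picks $(x^{n+1},a^{n+1})$ and observes
$$y^{n+1}=\zeta_{a^{n+1}}(x^{n+1})+\epsilon^{n+1},\qquad \mathbb E[e^{t\epsilon^{n+1}}\mid\mathcal F^n]\le e^{t^2R^2/2}\quad(t\in\mathbb R).$$
The constant $R>0$ need not be known. Predictions $\mu^n_a$ define a mapping $S^n(x)\in\operatorname{argmax}_a\mu_a^n(x)$, with opportunity cost
$$\mathrm{OC}^n=\int\Big(\max_a\zeta_a(x)-\zeta_{S^n(x)}(x)\Big)\,w(dx).$$

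A *model* gives each tool a bounded Borel prior mean $m_a$ and a set $\mathcal M_a$ of pairs $(k,\sigma^2)$, each a Borel kernel and a noise variance. At every stage the experimenter selects one pair per tool by any measurable rule based on the history. The model is *fixed* if each $\mathcal M_a$ has one element.

Choose a reference kernel $k_a$ from each $\mathcal M_a$, with RKHS $\mathcal H_a$, and put
$$d(x,x')=\max_a\|k_a(x,\cdot)-k_a(x',\cdot)\|_{\mathcal H_a}.$$
Write $k\preceq k'$ if $k'-k$ is positive semidefinite. The model is *regular* if the following hold for some $c\ge1$ and $\kappa>0$.

- **(R1)** Every $(k,\sigma^2)\in\mathcal M_a$ satisfies $k(x,x)\le1$, $c^{-1}k_a\preceq k\preceq ck_a$ and $c^{-1}\le\sigma^2\le c$.
- **(R2)** For $0<r\le1$, at most $cr^{-\kappa}$ balls of radius $r$ are needed to cover $(X,d)$. The same holds for the kernels of $\mathcal M_a$ in the supremum norm.
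- **(R3)** Every $d$-ball has positive weight.

The bound $k(x,x)\le 1$ is a choice of units. A fixed model with positive noise variances is regular on a finite set with positive weights. It is also regular on a cube if the kernels are Hölder continuous and $w$ has a positive density.

A truth is *admissible* if each $\zeta_a-m_a$ is a uniform limit of elements of $\mathcal H_a$. The kernel $k_a$ is *universal* if every uniformly continuous function on $X$ is such a limit.

## 4. Methodologies

Consider one tool, a pair $(k,\sigma^2)$ and a design $Z=(z_1,\dots,z_r)$, with repetitions allowed. Let $K$ be the Gram matrix of $Z$, and let $k_Z(x)=(k(z_t,x))_t$. The regression weights, posterior mean and posterior covariance are
$$\ell(x)=(K+\sigma^2I)^{-1}k_Z(x),\qquad \mu(x)=m(x)+\sum_t\ell_t(x)\big(y_t-m(z_t)\big),$$
$$\Sigma(x,x')=k(x,x')-\ell(x)^\intercal k_Z(x'),\qquad s(x)^2=\Sigma(x,x).$$
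A superscript $n$ and subscript $a$ denote these quantities for tool $a$ at stage $n$, computed with the currently selected pair.

The *Lebesgue function* is $\lambda(x)=\sum_t|\ell_t(x)|$. Let $\Lambda(x)$ be its supremum over all tools $a$, all pairs in $\mathcal M_a$ and all finite designs. The model is **stable** if $\Lambda(x)<\infty$ for every $x$, and **uniformly stable** if $\Lambda$ is bounded.

For a signed measure $\nu$, write $\|\nu\|$ for its total variation, $k\nu=\int k(z,\cdot)\,\nu(dz)$ and $k[\nu]=\iint k\,d\nu\,d\nu$. With $\nu_x=\delta_x-\sum_t\ell_t(x)\delta_{z_t}$, the definition of $\ell$ gives
$$\Sigma(x,\cdot)=k\nu_x,\qquad \Sigma(x,z_t)=\sigma^2\ell_t(x),\tag{1}$$
$$s(x)^2=k[\nu_x]+\sigma^2|\ell(x)|^2=\min_b\Big\{k\Big[\delta_x-\sum_tb_t\delta_{z_t}\Big]+\sigma^2|b|^2\Big\}.\tag{2}$$

### 4.1. An Error Bound for Adaptive Designs

By (1), the weights that multiply the noise are values of a single function $k\nu_x$, and $\|\nu_x\|\le1+\lambda(x)$. The class of such functions is small enough that the noise can be controlled on all of them at once, however the design was chosen.

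**Theorem 4.1.** *Let the model be regular and put $\gamma=1/(\kappa+3)$. There is $C=C(A,c,\kappa,R)$ such that, for every policy and $\alpha\in(0,1)$, the following holds with probability at least $1-\alpha$. For all $n$, $x$, $a$ and $u\in\mathcal H_a$,*
$$|\mu^n_a(x)-\zeta_a(x)|\le\big(1+\lambda^n_a(x)\big)\Big(\|\zeta_a-m_a-u\|_\infty+C\sqrt{\log(2/\alpha)}\;s^n_a(x)^\gamma\Big)+\sqrt c\,\|u\|_{\mathcal H_a}\,s^n_a(x).$$

The proof is in Appendix A.

### 4.2. Consistency of REVI, NEVI and EVI

Let $\xi$ be standard normal with density $\phi$. For $\Delta\ge0$ define
$$h(\Delta,t)=\mathbb E(|t|\xi-\Delta)^+=\int_0^{|t|}\phi(\Delta/u)\,du .$$
Since $\mathbb E(\xi-z)^+\ge\mathbb P(\xi\ge z+1)\ge\phi(z+2)$ for $z\ge0$, we have
$$t\,\phi(\Delta/t+2)\le h(\Delta,t)\le t\,\phi(\Delta/t)\qquad(t>0).\tag{3}$$
Put
$$\Delta^n_a=\Big|\mu^n_a-\max_{b\ne a}\mu^n_b\Big|,\qquad \tilde\sigma^n_a(x',x)=\frac{\Sigma^n_a(x',x)}{\sqrt{s^n_a(x)^2+(\sigma^n_a)^2}}.$$
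The three criteria of Pearce and Branke become
$$\mathrm{REVI}^n(x,a)=\int h\big(\Delta^n_a(x'),\tilde\sigma^n_a(x',x)\big)\,w(dx'),$$
$$\mathrm{NEVI}^n(x,a)=\omega(x)\,h\big(\Delta^n_a(x),\tilde\sigma^n_a(x,x)\big),\qquad \mathrm{EVI}^n(x,a)=\omega(x)\,h\big(\Delta^n_a(x),s^n_a(x)\big).$$
Here $\omega$ is a bounded positive function that takes the place of the task weights.

Fix one criterion and $\beta\in(0,1]$. A step is *myopic* if it attains at least $\beta$ times the supremum of the criterion. This includes maximizing the criterion per unit cost, for costs bounded above and away from zero. A policy is *persistent* if it almost surely takes infinitely many myopic steps. Its other steps are arbitrary.

Under stability, Theorem 4.1 keeps the estimated gaps bounded. A task whose variance stays large then keeps a positive sampling value, whereas the value of the samples actually taken tends to zero. So all variances vanish, and Theorem 4.1 then forces the errors to vanish too.

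**Theorem 4.2.** *Let the model be regular and stable, and let the policy be persistent. For every admissible truth, almost surely:*

1. *$\mu^N_a(x)\to\zeta_a(x)$ for all $x\in X$ and all $a$, and the convergence is uniform if the model is uniformly stable;*
2. *for every $x\in X$, $S^N(x)\in\operatorname{argmax}_a\zeta_a(x)$ for all sufficiently large $N$;*
3. *$\mathrm{OC}^N\to0$.*

Regular models on finite sets are stable (Proposition 5.1), and their admissible truths are exactly the support of the prior. Theorem 4.1 of Pearce and Branke, with positive noise variances, is therefore a special case.

The argument also gives a finite-budget bound. It can be inserted into our Theorem 4.1 to bound the error at every task.

**Proposition 4.3.** *Let the model be regular and uniformly stable, and let every $d$-ball of radius $r\le1$ have weight at least $r^\kappa/c$. If every step is myopic for REVI, then with probability at least $1-\alpha$,*
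$$\sup_{x,a}s^N_a(x)^2\le C'\sqrt{\frac{\log(2/\alpha)}{\log N}}\qquad\text{for all }N\ge2.$$
*The constant $C'$ depends only on the model, $R$, $\beta$ and $\max_a\|\zeta_a\|_\infty$.*

Both results are proved in Appendix B.

### 4.3. Necessity of Stability

If the weights are unbounded at a task, some designs amplify a continuous function without limit there. No finite amount of earlier data prevents this.

**Theorem 4.4.** *Let the model be fixed and regular with universal kernels, and let the noise be Gaussian as modelled. Conclusion 2 of Theorem 4.2 holds for every admissible truth and every persistent policy if and only if the model is stable.*

The proof is in Appendix C. The failing policy interleaves REVI steps with other samples, and the failure is shown at one task. Section 5.2 gives a model in which REVI itself fails on a task of positive weight.

## 5. Examples

### 5.1. Stable Models

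Smooth kernels on a cube are unstable because they extrapolate slopes. Suppose $k(z,z)=1$ for all $z$, and sample two points $z,z'$ increasingly often. The difference between their total weights at $x$ tends to
$$\frac{k(x,z)-k(x,z')}{1-k(z,z')}.$$
For the squared exponential kernel, and for Matérn kernels of smoothness above $1/2$, this is unbounded as $z'$ approaches $z\ne x$ along the segment from $x$ to $z$. A small rough component removes the effect.

**Proposition 5.1.**

*(a) Every regular model on a finite task set is uniformly stable.*

*(b) On $X=[0,1]$, let*
$$k(x,x')=k_0(x,x')+\eta e^{-|x-x'|/l},$$
*where $k_0$ is zero, squared exponential, or Matérn of a fixed smoothness at least $3/2$.*

*(c) On $X=[0,1)^D$, fix $J\ge0$ and let $[x]$ be the centre of the dyadic cube of side $2^{-J}$ containing $x$. For an arbitrary kernel $k_0$, let*
$$k(x,x')=k_0([x],[x'])+\eta\sum_{j\ge0}2^{-j}\,\mathbf 1\{x,x'\text{ share a dyadic cube of side }2^{-J-j}\}.$$

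*In (b) and (c), suppose that $k(x,x)\le1$ and that nonempty open sets have positive weight. Let $\eta$, $\sigma^2$ and the amplitude and length scales in (b) range over compact subsets of $(0,\infty)$. Then the model is regular and uniformly stable, and its kernels are universal.*

*Moreover, in (b) and (c), take any bounded Borel truth and any persistent policy. Almost surely, $\mu^N_a(x)\to\zeta_a(x)$ at every continuity point of $\zeta_a-m_a$. In particular, $\mathrm{OC}^N\to0$ if these functions are continuous $w$-almost everywhere.*

The proof is in Appendix D. If $k_0$ is continuous on the closed cube, the kernel in (c) tends uniformly to $k_0$ as $J\to\infty$ and $\eta\to0$. On tasks that lie in distinct cubes of side $2^{-J}$, it amounts to rounding the features and adding a nugget.

### 5.2. A Model in Which REVI Fails

REVI tends to stop sampling a task just after the noise has widened its estimated gap. Each task therefore carries a small bias, and the biases can all have the same sign. A task that is weakly correlated with many others can accumulate them. Its estimated gap then grows so quickly that REVI never samples it.

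**Theorem 5.2.** *For every $\alpha\in(0,1)$ there is a fixed regular model with two tools and countably many tasks in $[0,1]$ that has the following properties. Let the noise be standard normal, as modelled, and let every sample maximize REVI exactly.*

1. *If the truth is drawn from the prior, then almost surely $\mu^N_a(x)\to\zeta_a(x)$ for all $x$ and $a$.*
2. *There is a truth with $\zeta_a-m_a\in\mathcal H_a$ for both tools such that, with probability at least $1-\alpha$, $\mathrm{OC}^N\ge1/2$ for all $N$.*

The construction, in which the second tool is a known benchmark, is in Appendix E.

## 6. Conclusion and Future Work

For regular, stable models, the consistency of REVI extends from finitely many tasks to general task distributions and holds for every admissible truth. On a cube, stability can be obtained by an arbitrarily small change to a continuous kernel. Without it, the bias created by REVI's own sampling decisions can hide a task forever.

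It remains open whether unmodified REVI can fail with the squared exponential or a smooth Matérn kernel on a cube. We also do not claim that the exponent $\gamma$ in Theorem 4.1 is optimal.

## Appendix A. Proof of Theorem 4.1

In this appendix, $C$ denotes constants that depend only on $A,c,\kappa,R$. Fix a tool $a$. Let $\mathcal G$ be the set of functions $k\nu$, where $k$ is a kernel of $\mathcal M_a$ and $\nu$ is finitely supported with $\|\nu\|\le1$. These functions are bounded by 1.

**Lemma A.1.** *For $0<\varepsilon\le1$, the set $\mathcal G$ contains an $\varepsilon$-net in the supremum norm of log-cardinality at most $C\varepsilon^{-(1-2\gamma)}$.*

*Proof.* First fix $k$ and work in its RKHS, with $\varphi(x)=k(x,\cdot)$. By (R1) and (R2), $\varphi(X)$ has $r$-nets of size at most $Cr^{-\kappa}$. Let $\varphi(Y)$ be an $\varepsilon$-net. Moving the argument and the atoms of $\nu$ to nearest points of $Y$ changes $k\nu$ by at most $2\varepsilon$. So we may assume that both lie in $Y$.

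Put $\delta=\varepsilon^{1/(\kappa+2)}$ and $q=\lceil\delta^{-\kappa}\rceil$, so that $\delta^2/q\le\varepsilon$. Let $\Pi$ be the orthogonal projection onto the span of a $\delta$-net of $\varphi(X)$. Its rank is at most $Cq$, and $\psi=(I-\Pi)\varphi$ satisfies $\|\psi(y)\|\le\delta$. We have
$$k\nu(y)=\Big\langle\Pi\!\int\!\varphi\,d\nu,\ \varphi(y)\Big\rangle+\Big\langle\int\!\psi\,d\nu,\ \psi(y)\Big\rangle .$$
By a volume bound in the range of $\Pi$, the first term is within $\varepsilon$ of one of $(3/\varepsilon)^{Cq}$ functions.

For the second term, $\int\psi\,d\nu$ lies in the convex hull of $\Psi=\{0\}\cup\{\pm\psi(y):y\in Y\}$. Averaging $q$ independent draws with this mean shows that some average of $q$ elements of $\Psi$ leaves a residual $v$ with $\|v\|^2\le\delta^2/q$.

While some $y\in Y$ has $|\langle v,\psi(y)\rangle|>\delta^2/q$, subtract $\pm\psi(y)/q$ from $v$, using the sign of that inner product. Each subtraction lowers $\|v\|^2$ by more than $2\delta^2/q^2-\delta^2/q^2=\delta^2/q^2$, so there are at most $q$ of them. Hence the second term is within $\varepsilon$ of $\langle v',\psi(y)\rangle$ on $Y$, where $qv'$ is a sum of $2q$ elements of $\Psi$. There are at most $(2|Y|+1)^{2q}$ such sums.

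This gives a $4\varepsilon$-cover of log-cardinality at most $C\varepsilon^{-\kappa/(\kappa+2)}\log(2/\varepsilon)$. Since $\|k\nu-k'\nu\|_\infty\le\|k-k'\|_\infty$, (R2) lets us include all kernels at an extra cost of $C\log(2/\varepsilon)$, with a constant-factor increase in the radius. Moving the centres into $\mathcal G$ at most doubles the radius. Finally, rescale $\varepsilon$ and use $\kappa/(\kappa+2)<1-2\gamma$. ∎

Below, sums over $t$ run over the samples $z_t$ of tool $a$ taken by stage $n$, and $\epsilon_t$ are their noise terms.

**Lemma A.2.** *With probability at least $1-\alpha/A$, for all $n$ and all $f\in\mathcal G$ with $\sum_t|f(z_t)|\le c$,*
$$\Big|\sum_t\epsilon_tf(z_t)\Big|\le C\sqrt{\log(2/\alpha)}\;\|f\|_\infty^\gamma .$$

*Proof.* For a fixed bounded Borel $g$ and $\tau\in\mathbb R$, the process
$$\exp\Big(\tau\sum_t\epsilon_tg(z_t)-\tfrac12\tau^2R^2\sum_tg(z_t)^2\Big)$$
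is a supermartingale in $n$. Ville's maximal inequality with $\tau=\pm\sqrt{2u/V}/R$ gives
$$\mathbb P\Big(\exists n:\ \sum_tg(z_t)^2\le V,\ \Big|\sum_t\epsilon_tg(z_t)\Big|>R\sqrt{2Vu}\Big)\le2e^{-u}.\tag{4}$$

For $j\ge0$, let $\pi_jf$ be a nearest point to $f$ in the $2^{-j}$-net of Lemma A.1. Shrink it towards zero by setting
$$f_j=\operatorname{sgn}(\pi_jf)\,\big(|\pi_jf|-2^{-j}\big)^+ .$$
Pointwise, $f_j$ lies between $0$ and $f$, and $|f-f_j|\le2\cdot2^{-j}$.

For $f\ne0$, choose $j_0\ge0$ with $2^{-j_0-1}<\|f\|_\infty\le2^{-j_0}$. Put $g_{j_0}=f_{j_0}$, and $g_j=f_j-f_{j-1}$ for $j>j_0$. Then $f=\sum_{j\ge j_0}g_j$ and $|g_j|\le\min(|f|,4\cdot2^{-j})$. Therefore
$$\sum_tg_j(z_t)^2\le4\cdot2^{-j}\sum_t|f(z_t)|\le4c\,2^{-j}=:V_j .$$

As $f$ varies, $g_j$ ranges over a deterministic set of size $M_j$, with $\log M_j\le C2^{j(1-2\gamma)}$. Apply (4) to each element of this set, with $V=V_j$ and $u=u_j=\log(2^{j+2}AM_j/\alpha)$. The failure probabilities sum to at most $\alpha/A$. Outside that event,
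$$\Big|\sum_t\epsilon_tf(z_t)\Big|\le\sum_{j\ge j_0}R\sqrt{2V_ju_j}\le C\sqrt{\log(2/\alpha)}\sum_{j\ge j_0}2^{-j\gamma}.$$
The last sum is at most $C\|f\|_\infty^\gamma$. ∎

*Proof of Theorem 4.1.* Work on the event that Lemma A.2 holds for every tool, and drop the indices $n$ and $a$. The error decomposes as
$$\mu(x)-\zeta(x)=\sum_t\ell_t(x)\epsilon_t-\int(\zeta-m)\,d\nu_x .$$

By (1), the function $f=\Sigma(x,\cdot)/(1+\lambda(x))$ belongs to $\mathcal G$, and $\sum_t|f(z_t)|\le\sigma^2\le c$. Cauchy–Schwarz gives $\|f\|_\infty\le s(x)$. Since $\ell_t(x)=\sigma^{-2}(1+\lambda(x))f(z_t)$, Lemma A.2 yields
$$\Big|\sum_t\ell_t(x)\epsilon_t\Big|\le C\sqrt{\log(2/\alpha)}\,(1+\lambda(x))\,s(x)^\gamma.\tag{5}$$

For $u\in\mathcal H_a$, (R1) and (2) give $|\int u\,d\nu_x|\le\|u\|_{\mathcal H_a}k_a[\nu_x]^{1/2}\le\sqrt c\,\|u\|_{\mathcal H_a}s(x)$. Hence, for every bounded $g$,
$$\Big|\int g\,d\nu_x\Big|\le(1+\lambda(x))\|g-u\|_\infty+\sqrt c\,\|u\|_{\mathcal H_a}s(x).\tag{6}$$
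Add (5) and (6) with $g=\zeta-m$. ∎

## Appendix B. Proofs of Theorem 4.2 and Proposition 4.3

The following lemma is deterministic and does not assume stability.

**Lemma B.1.** *Let the model be regular. Consider a run with infinitely many myopic steps in which $\sup_n|\mu^n_a(x)|<\infty$ for every $x$ and $a$. Then $\sup_{x,a}s^n_a(x)\to0$.*

*Proof.* Let $\bar s^n_a$ be the posterior standard deviation computed with $(k_a,1)$. By (2) and (R1), $\bar s^n_a$ is nonincreasing in $n$, is 1-Lipschitz for $d$, and is within a factor $\sqrt c$ of $s^n_a$.

Suppose tool $a$ has $q$ samples within distance $r$ of $x$. Giving them equal weights in (2) shows that
$$\bar s^n_a(x)^2\le r^2+1/q.\tag{7}$$
Partition $X$ into finitely many cells of diameter at most $r$. All but finitely many samples fall in a (cell, tool) pair that already holds at least $r^{-2}$ samples. Since $r$ is arbitrary, $s^n_{a^{n+1}}(x^{n+1})\to0$. By (3), each criterion at $(x,a)$ is at most a constant times $s^n_a(x)$. So the supremum of the criterion tends to zero along the myopic steps.

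Now suppose that $\bar s^n_a(x)\not\to0$ for some $x$ and $a$. Then $s^n_a(x)^2\ge v$ for all $n$ and some $v>0$. As $\Delta^n_a(x)$ is bounded, NEVI and EVI at $(x,a)$ stay bounded away from zero.

For REVI, (1) and (2) give $|\Sigma^n_a(x',x)-s^n_a(x)^2|\le\sqrt c\,d(x,x')$. Therefore
$$\tilde\sigma^n_a(x',x)\ge\frac{v}{2\sqrt{1+c}}\qquad\text{whenever }d(x,x')\le\frac{v}{2\sqrt c}.\tag{8}$$
This ball has positive weight, and $\sup_n\Delta^n_a(x')$ is finite at each of its points. So for some finite $B$, the part of the ball where this supremum is at most $B$ has positive weight. Hence $\mathrm{REVI}^n(x,a)$ also stays bounded away from zero.

In each case we have a contradiction, so $\bar s^n_a\to0$ pointwise. The Lipschitz property and total boundedness make the convergence uniform. ∎

*Proof of Theorem 4.2.* Almost surely, the bound of Theorem 4.1 holds for some $\alpha\in\{1/2,1/3,\dots\}$. Taking $u=0$, and using $s\le1$ and $\Lambda(x)<\infty$, shows that $\sup_n|\mu^n_a(x)|<\infty$ for all $x$ and $a$. So Lemma B.1 applies.

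For any fixed $u\in\mathcal H_a$, Theorem 4.1 now gives
$$\limsup_n|\mu^n_a(x)-\zeta_a(x)|\le(1+\Lambda(x))\,\|\zeta_a-m_a-u\|_\infty .$$
By admissibility the right side can be made arbitrarily small. If $\Lambda$ is bounded, the same argument applies to the supremum over $x$. This proves conclusion 1. Conclusion 2 follows because there are finitely many tools, and conclusion 3 follows by dominated convergence. ∎

*Proof of Proposition 4.3.* Constants here may depend on the quantities listed in the proposition. On the event of Theorem 4.1, all estimated gaps are at most $B=C\sqrt{\log(2/\alpha)}$, and we may take $B\ge1$. Since $s\le1$, we may assume that $N$ is large.

Use $O(r^{-\kappa})$ cells of diameter $r=CN^{-1/(\kappa+2)}$, with $C$ large. Then one of the first $N$ samples falls in a (cell, tool) pair that already holds at least $r^{-2}$ samples. By (7), there is $n<N$ with $\sup\mathrm{REVI}^n\le CN^{-1/(\kappa+2)}$.

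Take any $x$ and $a$ with $v=s^n_a(x)^2>0$. By (8), (3) and the assumption on the weights of balls,
$$C^{-1}v^{\kappa+1}\exp(-CB^2/v^2)\le\mathrm{REVI}^n(x,a)\le CN^{-1/(\kappa+2)}.$$
Since $v\le1\le B$, taking logarithms gives $\log N\le CB^2/v^2$. Finally, $s^N_a(x)^2\le c^2v$ by the monotonicity of $\bar s$. ∎

## Appendix C. Proof of Theorem 4.4

Sufficiency is Theorem 4.2. For necessity, suppose that the Lebesgue function of tool 1 is unbounded at $x_0$. We regard designs as multisets.

*The truth.* Put $T_Zg=\sum_t\ell_t(x_0)g(z_t)$. By (1), repeated points have equal weights. So $T_Z$ has norm $\lambda(x_0)$ on the Banach space of uniformly continuous functions. By the Banach–Steinhaus theorem, some such $g$ has $\sup_Z|T_Zg|=\infty$.

Adding $j$ copies of a point $z$ to $Z$ changes $T_Zg$ by $jb/(\sigma^2+jv)$, where $b$ and $v=s(z)^2\le1$ do not depend on $j$. Hence
$$\sigma^2T_Zg=2(\sigma^2+v)\,T_{Z+z}g-(\sigma^2+2v)\,T_{Z+2z}g .$$
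So if $T_Zg$ is bounded over the extensions of $Z_0+z$, it is bounded over the extensions of $Z_0$. By induction, it is unbounded over the extensions of every design.

It cannot be bounded above on the extensions of one design and bounded below on those of another, because it would then be bounded on their common extensions. Replacing $g$ by $-g$ if necessary, we may therefore assume that it is unbounded above on the extensions of every design.

Set $\zeta_1=m_1+g-Bk_1(x_0,\cdot)$, and $\zeta_a=m_a$ for $a\ne1$. This truth is admissible. We have $k_1(x_0,x_0)>0$, since otherwise all weights at $x_0$ vanish. So for large $B$, tool 1 is not best at $x_0$. Since $T_Zk_1(x_0,\cdot)\in[0,1]$, the quantity $T_Z(\zeta_1-m_1)$ is still unbounded above on the extensions of every design.

*The policy.* Alternate one myopic REVI step, with $\beta=1/2$, and a finite batch of samples of tool 1 chosen in advance. Let $Z$ be the design of tool 1 after the batch. Given the past, $\mu_1(x_0)$ is then normal with mean
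$$m_1(x_0)+T_Z(\zeta_1-m_1)+\sum_{t\text{ before the batch}}\ell_t(x_0)\epsilon_t .$$
By (1), $|\ell_t|\le\sigma^{-2}$, so the last sum is bounded over all batches. Choose the batch so that this mean exceeds $\max_{a\ne1}\mu_a(x_0)$, which the batch does not change.

These choices can be made measurably. By continuity, we may restrict all samples to a countable set that is dense for $d(x,x')+|x-x'|$, and take the first suitable candidate in a fixed enumeration.

After each batch, $S^n(x_0)=1$ with conditional probability at least $1/2$. By the conditional Borel–Cantelli lemma, this happens infinitely often almost surely. ∎

## Appendix D. Proof of Proposition 5.1

Take a finite set of distinct tasks containing $x$ and the design. Let $K$ be its Gram matrix, and let $\Gamma$ be the diagonal matrix of sample counts divided by $\sigma^2$. Summing the equal weights of repeated samples gives row $x$ of
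$$\Sigma\Gamma=I-(I+K\Gamma)^{-1}.\tag{9}$$

*Part (a).* Take the set to be $X$, with $M$ elements, and write $\Gamma_E=\prod_{i\in E}\Gamma_{ii}$. Expanding by columns gives
$$\det(I+K\Gamma)=\sum_{E\subseteq X}\Gamma_E\det K_{EE}.$$
Each cofactor similarly has the form $\sum_E\Gamma_Eb_E$, with $|b_E|\le M!$. If $\det K_{EE}=0$, the columns of the positive semidefinite matrix $K$ indexed by $E$ are dependent, so $b_E=0$.

By Cramer's rule, the entries of $(I+K\Gamma)^{-1}$ are thus bounded by $M!$ divided by the smallest positive principal minor of $K$. By (R1), this bound is uniform over $\mathcal M_a$.

*Regularity and universality in (b) and (c).* Write $k=k_0+k_1$, where $k_1$ is the term containing $\eta$. In (c), $k_0$ now denotes the rounded kernel.

In (b), all the spectral densities of the kernels $k$ are uniformly comparable to $(1+t^2)^{-1}$. This gives (R1), and shows that the RKHS is the Sobolev space $H^1[0,1]$, which is dense in $C[0,1]$. Also $d(x,x')^2\le C|x-x'|$, and the kernels are Lipschitz in their hyperparameters. This gives (R2) and (R3).

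In (c), summing over the cubes $E$ of side $2^{-J}$,
$$k_0[\nu]\le2^{JD}\sum_E\nu(E)^2\le2^{JD}\eta^{-1}k_1[\nu],$$
which gives (R1). Points that share a cube of side $2^{-J-j}$ have $d^2\le C2^{-j}$, and the kernels lie in a bounded subset of a finite-dimensional space. This gives (R2) and (R3). The RKHS contains the indicator of every dyadic cube, so the kernel is universal.

*The kernel $k_1$ alone has $\lambda\le1$.* We first check that its inverse Gram matrix $Q$ has nonpositive off-diagonal entries and nonnegative row sums.

In (b), order the $p$ points and put $r_i=e^{-(x_{i+1}-x_i)/l}$, with $r_0=r_p=0$. The Markov property gives
$$\eta\,u^\intercal Qu=u_1^2+\sum_{i<p}\frac{(u_{i+1}-r_iu_i)^2}{1-r_i^2}.$$
So the off-diagonal entries are nonpositive, and row $i$ of $\eta Q$ sums to $(1+r_{i-1})^{-1}+(1+r_i)^{-1}-1\ge0$.

In (c), the Gram matrix is strictly ultrametric. That is, it is symmetric and nonnegative, it satisfies $K_{ij}\ge\min(K_{il},K_{lj})$, and its diagonal is positive with $K_{ii}>K_{ij}$ for $j\ne i$. Martínez et al. (1994) prove that such a matrix has a strictly diagonally dominant inverse with nonpositive off-diagonal entries.

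In both cases $Q+\Gamma$ is positive definite with nonpositive off-diagonal entries, so its inverse is entrywise nonnegative. The matrix (9) equals $(Q+\Gamma)^{-1}\Gamma$. It is therefore nonnegative, and its row sums are $\mathbf 1-(Q+\Gamma)^{-1}Q\mathbf 1\le\mathbf 1$.

*Adding $k_0$.* We claim that, for finitely supported $\nu$, the function $u=k_0\nu$ equals $k_1\rho$ for a signed measure with $\|\rho\|\le Ck_0[\nu]^{1/2}$.

In (b), the spectral density of $k_0$ is $O((1+t^2)^{-2})$, so $\|u\|_{H^2}\le Ck_0[\nu]^{1/2}$. Integration by parts shows that we may take
$$2\eta\rho=l^{-1}(u-l^2u'')\,dx+\big(u(0)-lu'(0)\big)\delta_0+\big(u(1)+lu'(1)\big)\delta_1 .$$
In (c), $u$ is constant on cubes of side $2^{-J}$ and $\|u\|_\infty\le k_0[\nu]^{1/2}$. We may take
$$\rho=\frac{u\,dx}{\eta\sum_{j\ge0}2^{-j-(J+j)D}}.$$

Apply the claim to $\nu_x$, so that $\|\rho\|\le Cs(x)$ by (2). By (1), $\sigma^2\ell_t(x)=(k_1\nu_x+k_1\rho)(z_t)$. Solving this linear system gives
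$$\ell(x)=\int\ell^{(1)}(y)\,(\delta_x+\rho)(dy),$$
where $\ell^{(1)}$ are the weights for $(k_1,\sigma^2)$. Hence
$$\lambda(x)\le1+Cs(x),\tag{10}$$
which proves uniform stability.

*Bounded truths.* Theorem 4.1 with $u=0$ and Lemma B.1 give $\sup_x s^n_a(x)\to0$ almost surely. So the noise term (5) tends to zero.

Let $U$ be a neighbourhood of $x$. Choose a uniformly continuous $\chi:X\to[0,1]$ that vanishes outside $U$ and has $\chi(x)=1$. By (6) and universality, $\sum_t\ell_t(x)\chi(z_t)\to1$ and $\sum_t\ell_t(x)\to1$. By (10), $\sum_t|\ell_t(x)|\le1+o(1)$, so $\sum_{z_t\notin U}|\ell_t(x)|\to0$.

Thus $\sum_t\ell_t(x)g(z_t)\to g(x)$ for every bounded $g$ that is continuous at $x$. Take $g=\zeta_a-m_a$. The statement about $\mathrm{OC}^N$ follows by dominated convergence. ∎

## Appendix E. Proof of Theorem 5.2

*The model.* The tasks are $\star$, with feature 1, and the integers $i\ge i_0$, with features $1/i$. We take $i_0$ large depending on $\alpha$, and then $B>0$ large depending on $i_0$. Put
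$$q_i=\lceil i^{1/20}\rceil,\qquad g_i=i^{-3/4},\qquad w_i=i^{-2},\qquad w_\star=1-\sum_iw_i .$$
For large $i_0$ we have $w_\star\ge1/2$ and $\sum_ig_i^2\le1/4$.

Tool 2 has zero prior mean, zero kernel and zero true performance. With independent standard normal variables $\xi_i$ and $\xi_\star$, the prior of tool 1 is
$$\theta(i)=1+\xi_i/\sqrt{q_i},\qquad \theta(\star)=B+\xi_\star/\sqrt2+\sum_ig_i\big(\theta(i)-1\big).$$
Since $d(i,j)^2\le1/q_i+1/q_j$, the model is regular with $\kappa=40$. REVI attains its maximum, because its value at task $i$ tends to zero as $i\to\infty$.

*Part 1.* Under the prior, each of the countably many sequences $\mu^n_1(x)$ is an $L^2$-bounded martingale, and so converges almost surely. Lemma B.1 then gives $\mathbb E(\mu^n_1(x)-\theta(x))^2=\mathbb E\,s^n_1(x)^2\to0$. Hence the limit is $\theta(x)$.

*Part 2.* Let $\zeta_1(i)=1$ and $\zeta_1(\star)=-1$. Then $\zeta_1-m_1$ is a multiple of the function $x\mapsto\operatorname{Cov}(\theta(x),\xi_\star)$, so it lies in $\mathcal H_1$. It suffices to show that, with probability at least $1-\alpha$, $\mu^n_1(\star)>0$ for all $n$. We drop the tool index.

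**Step 1: notation.** Generate the noise of each task in advance. For $p\ge q_i$, let $W_i(p)$ be the sum of the first $p-q_i$ noise terms of task $i$. At a given stage, let $p_i$ be $q_i$ plus the number of samples of task $i$, and write
$$W_i=W_i(p_i),\qquad I_i=p_i+W_i,\qquad L=\min_iI_i .$$
As long as $\star$ has not been sampled, the ordinary tasks are independent under the posterior, and
$$\mu(i)=\frac{I_i}{p_i},\quad s(i)^2=\frac1{p_i},\quad \Sigma(\star,i)=\frac{g_i}{p_i},\quad \tfrac12\le s(\star)^2\le1,\quad \mu(\star)=B+\sum_i\frac{g_iW_i}{p_i}.$$

**Step 2: a good event.** For each integer $P\ge q_{i_0}$, define
$$U^P=\sum_{q_i\le P}g_iW_i(p_i\wedge P),\qquad V^P=\sum_{q_i\le P}g_i\Big(W_i(p_i\wedge P)^2-\big((p_i\wedge P)-q_i\big)\Big).$$
These are martingales in the stage $n$. Their increments are orthogonal, and each noise term is used at most once. So their second moments are at most $P\sum_i g_i^2$ and $2P^2\sum_i g_i^2$ respectively.

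Consider the event that
$$|U^P|\le P^2\ \text{ and }\ |V^P|\le P^2\qquad\text{for all }P\text{ and all stages},\tag{11}$$
$$|W_i(p')-W_i(p)|\le(p')^{1/10}\sqrt{p'-p}\qquad\text{for all }i\text{ and }q_i\le p<p'.\tag{12}$$
At most $p^{20}$ tasks have $q_i\le p$. By Doob's inequality and the Gaussian tail bound, the event fails with probability at most
$$\sum_{p\ge q_{i_0}}\Big(p^{-2}+2p^{21}e^{-p^{1/5}/2}\Big).$$
This is below $\alpha$ for large $i_0$, whatever the value of $B$.

We work on this event. By (12), $|W_i|\le p_i^{3/5}\le p_i/2$. Hence
$$p_i/2\le I_i\le3p_i/2,\qquad L\ge q_{i_0}/2.\tag{13}$$

We prove by induction that the following hold at every stage.

- **(i)** $\mu(\star)\ge L+5$.
- **(ii)** REVI next samples tool 1 on an ordinary task $i$ with $I_i\le L+5$.

**Step 3: (ii) at all earlier stages implies (i).** Let task $j$ attain the current minimum $L$, so that $p_j\le2L$. By (12), no earlier value of $I_j$ exceeded
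$$L+\max_{u\ge0}\big(p_j^{1/10}\sqrt u-u\big)\le L+(2L)^{1/5}/4 .$$
Let $i$ be any task that has been sampled. By (ii), just before its last sample its index $I_i$ was at most $L+(2L)^{1/5}/4+5$. For large $i_0$, (13) then gives $p_i\le3L$. By (12), that last sample raised $I_i$ by at most $1+(3L)^{1/10}$. Therefore, for large $i_0$, every sampled task satisfies
$$0\le r_i:=I_i-L\le L^{1/5},\qquad 2L/3\le p_i\le3L .$$

Now $L-p_i=W_i-r_i$ and $W_i(W_i-r_i)\ge(W_i^2-r_i^2)/2$. It follows that
$$\frac{W_i}{p_i}=\frac{W_i}{L}+\frac{W_i(W_i-r_i)}{Lp_i}\ \ge\ \frac{W_i}{L}+\frac{W_i^2}{6L^2}-L^{-8/5}.\tag{14}$$

Let $G(y)=\sum_{q_i\le y}g_i$ and $P=\lceil3L\rceil\le4L$. Unsampled tasks have $W_i=0$. By (13), tasks with $q_i\le L/3$ have $p_i-q_i\ge L/3$. So (11) gives
$$\sum_ig_iW_i\ge-16L^2,\qquad \sum_ig_iW_i^2\ge\frac L3\,G(L/3)-16L^2 .$$
Multiplying (14) by $g_i$ and summing over the sampled tasks yields
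$$\mu(\star)-(L+5)\ \ge\ B+\frac{G(L/3)}{18L}-L^{-8/5}G(3L)-17L-8 .$$

As $y\to\infty$, $G(y)\sim4y^5$. The positive term after $B$ thus has order $L^4$, and the negative terms have order at most $L^{17/5}$. Their sum is bounded below on $L\ge1$. A sufficiently large $B$, depending only on $i_0$, gives (i).

**Step 4: (i) implies (ii) at the same stage.** Put $t_i=(p_i(p_i+1))^{-1/2}$ and $v_i=w_i\,h(\mu(i),t_i)$. This is the contribution of task $i$ to the value of sampling $i$. By (13), $I_i\le\mu(i)/t_i\le I_i+1$. Using (3), $w_it_i\ge p_i^{-41}/2$ and $I_i\ge p_i/2$, we obtain for large $i_0$
$$e^{-(I_i+4)^2/2}\le v_i\le e^{-I_i^2/2}.\tag{15}$$
Hence $v^*=\max_iv_i\ge e^{-(L+4)^2/2}$.

By (i), task $\star$ contributes at most $h(L+5,1)\le e^{-(L+5)^2/2}\le v^*/4$ to the value of any sample. Therefore
$$v_i\le\mathrm{REVI}(i,1)\le v_i+v^*/4 .$$

Next consider sampling $\star$. Since $s(\star)^2\ge1/2$ and $p_i\ge2$, we have $\tilde\sigma(i,\star)\le g_it_i$. For $z\ge1$ and $0<g\le1$,
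$$\phi(z/g)\le e^{-(g^{-2}-1)/2}\phi(z)\le g\,\phi(z).$$
The integral formula for $h$ then gives $h(\Delta,gt)\le g^2h(\Delta,t)$ whenever $\Delta\ge t$. Consequently,
$$\mathrm{REVI}(\star,1)\le v^*/4+\sum_ig_i^2v_i\le v^*/2 .$$

Samples of tool 2 have value zero. So the maximizer is tool 1 on an ordinary task $i$ with $v_i\ge3v^*/4\ge e^{-(L+5)^2/2}$. By (15), $I_i\le L+5$, which is (ii).

This completes the induction. On the good event, tool 1 is selected at $\star$ at every stage, although it is worse there by 1. Hence $\mathrm{OC}^N\ge w_\star\ge1/2$ for all $N$. ∎
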